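\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{braket}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{\bfseries Theorem}
\newtheorem{lem}[thm]{\bfseries Lemma}
\newtheorem{prop}[thm]{\bfseries Proposition}
\newtheorem{cor}[thm]{\bfseries Corollary}
\newtheorem{defn}[thm]{\bfseries Definition}
\newtheorem{remark}[thm]{\bfseries Remark}
\newenvironment{proof}{\medskip\noindent{\scshape Proof:}}{\quad $\Box$\medskip}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\AVG}{\mathrm{AVG}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\clip}{\mathrm{clip}}

\begin{document}

\begin{center}
{\bfseries\LARGE Quantum Relaxations of Constraint Satisfaction:\\[2mm] A Logarithmic versus Linear Qubit Dichotomy}
\end{center}
\begin{center}
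Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bfseries Abstract:}
A quantum relaxation stores $m$ variables in fewer qubits, gives each constraint a Hamiltonian term, and rounds a state whose energy reaches the classical optimum.
We determine which approximation ratios survive unbounded compression, for every fixed weighted maximum constraint satisfaction problem, when the encoding, the terms and the rounding do not depend on the weights.
There is a sharp threshold, equal to the integrality ratio of an explicit convex program.
Every ratio below it is attained with $\log_2m+O(1)$ qubits, terms of norm $O(m)$, and $O(m^2)$ copies of the state.
Every ratio above it needs $\Omega(m)$ qubits, whatever the norms and the number of copies.
Classical encodings, meaning those with commuting terms, need $\Omega(m)$ bits to beat even the trivial ratio by a constant.
For MaxSAT with clauses of length at most $k$, where $k\geq2$, the threshold is $\frac34$ and the trivial ratio is $\frac12$.
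For the maximum directed cut problem they are $2\sqrt3-3\approx0.464$ and $\frac14$.
For MaxCut both are $\frac12$.
Thus qubits compress the first two problems exponentially better than bits do.
This is a separation in register size, not in running time.
\end{quote}

\section{Introduction}
\subsection{Backgrounds}
The usual Hamiltonian of a binary optimization problem takes one qubit per variable.
Quantum relaxations use fewer.
They encode an assignment in a small register, replace each constraint by an observable, search for a state of high energy, and round that state to an assignment.
The Quantum Random Access Optimizer (QRAO) of Fuller et al.~\cite{fuller} does this with quantum random access codes (QRACs)~\cite{antv}.
Given a state whose energy is at least the optimum, it approximates MaxCut within $\frac59$ at three variables per qubit and within $\frac58$ at two.
Teramoto, Raymond, Wakakuwa and Imai~\cite{teramoto} obtained $\frac{13}{18}$ at $1.5$ variables per qubit, and gave another relaxation whose compression does not depend on the graph.
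They conjectured the ratio $\frac12(1+r^{-2})$ for QRAC-based relaxations of MaxCut at compression ratio $r$.
More broadly, they asked for the information-theoretic limits of the trade-off between space and approximability, and for useful encodings other than QRACs.

Two questions underlie this trade-off.
Does any non-trivial guarantee survive as the compression ratio grows?
And can a register of qubits achieve anything that a register of bits cannot?
Encodings with exponential or polynomial compression have been proposed~\cite{tan,sciorilli}, but their cost functions are nonlinear in the state.
Nayak's bound~\cite{nayak} limits how well one copy of a state reveals an encoded bit.
It does not bound an approximation ratio, because Hamiltonian terms can be rescaled and a rounding can use many copies.
Hadfield~\cite{hadfield1} derives bounds on expectation-value margins and on copies, and leaves open whether small margins by themselves restrict approximation ratios.
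Suzuki~\cite{suzuki} analyzes general single-shot decoders.
On the computational side, the energy problem of QRAO can be QMA-complete~\cite{hadfield2}, and an efficient procedure that always reaches the MaxCut optimum in QRAO would put NP in BQP~\cite{hadfield3}.

\subsection{Our Results}
We answer both questions for every fixed maximum constraint satisfaction problem (CSP) with nonnegative weights.
Our model keeps the format of the guarantees in~\cite{fuller,teramoto}.
The Hamiltonian is the weighted sum of one term per constraint.
The encoding, the terms and the rounding are chosen before the weights.
The rounding has to succeed only on states whose energy reaches the optimum.
We impose no other restriction.

Let $\alpha_0$ be the \textit{trivial ratio} of the problem, which needs no register at all.
We define a second number $\alpha_*\geq\alpha_0$.
It is the integrality ratio of the basic linear program after nonnegativity is replaced by a condition that has to hold only on average over the constraints.
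For instances with $m$ variables we prove the following.

\begin{itemize}
\item[$(i)$] Every ratio below $\alpha_*$ is attained with $\log_2m+O(1)$ qubits (Theorem~\ref{thm:upper}).
The terms have norm $O(m)$, and the rounding uses $O(m^2)$ copies.
The same ratio is attained at any constant compression ratio with local terms of constant norm and a constant number of copies.
No graph coloring is needed, and a state of high enough energy can be computed in polynomial time.
\item[$(ii)$] Every constant ratio above $\alpha_*$ needs $\Omega(m)$ qubits (Theorem~\ref{thm:lower}).
This allows terms of any norm, and roundings that see the whole density matrix.
\item[$(iii)$] If the terms commute, every constant ratio above $\alpha_0$ needs $\Omega(m)$ qubits (Theorem~\ref{thm:costs}).
For general terms, such a ratio forces both (qubits)$\times$(norm) and (qubits)$\times$(copies) to be $\Omega(m)$.
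\end{itemize}

Table~\ref{tab:main} lists three thresholds, which we compute in Section~\ref{sec:examples}.
For MaxCut, the decay to $\frac12$ predicted in~\cite{teramoto} occurs for every relaxation in the model.
For MaxSAT there is no such decay: $\lceil\log_2(m+1)\rceil$ qubits give every ratio below $\frac34$, while $o(m)$ bits give no constant improvement on $\frac12$.
To our knowledge, this is the first exponential separation between quantum relaxations and their classical counterparts.

\begin{table}[tb]
\centering
\caption{The best ratios with a register of size $o(m)$, as suprema, for weight-independent relaxations. The last column is approached with $\lceil\log_2(m+1)\rceil$ qubits.}
\begin{tabular}{|l||l|l|}
\hline
Problem & bits ($\alpha_0$) & qubits ($\alpha_*$)\\ \hline
MaxCut & $1/2$ & $1/2$\\ \hline
Maximum directed cut & $1/4$ & $2\sqrt3-3\approx0.464$\\ \hline
MaxSAT, clause lengths at most $k$ ($k\geq2$) & $1/2$ & $3/4$\\ \hline
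\end{tabular}
\label{tab:main}
\end{table}

These are results about space.
Our Hamiltonians on $O(\log m)$ qubits are matrices of polynomial size, so they give no quantum speedup.
We also do not determine the best ratio at a given finite compression ratio.

Several ideas come from earlier work.
Characterizing a model by one integrality gap, and obtaining a rounding by discretization and minimax, follow Raghavendra~\cite{raghavendra} and Raghavendra and Steurer~\cite{rs}.
Planting a small gap instance at a random position is the method of Chan, Lee, Raghavendra and Steurer~\cite{clrs}.
Lee, Raghavendra and Steurer~\cite{lrs} also work with square roots of positive semidefinite factors.
Their model allows additional linear constraints on the state, so it contains the standard MaxCut semidefinite program at polynomial size, which ours does not.
Our codewords imitate the weak coherent states of Arrazola and L\"utkenhaus~\cite{al}.
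Our explicit roundings resemble those in~\cite{gw,fj}.

The closest analogues of our results concern streaming.
There is a dichotomy for classical sketching of CSPs~\cite{cgsv}.
Quantum streaming has no advantage for MaxCut~\cite{kp}, but has an exponential one for directed cut~\cite{kpv} and MaxSAT~\cite{wy}.
A streaming register summarizes an instance, whereas ours encodes an assignment, and we use none of these results.

\section{Preliminaries}
\subsection{Constraint Satisfaction Problems}
Fix a finite alphabet $D$ with $|D|\geq2$ and a finite set $\F$ of payoff functions $f:D^{k_f}\to[0,1]$, each with maximum $1$.
Let $k=\max_fk_f$.
A \textit{constraint} $C=(f;i_1,\dots,i_{k_f})$ applies its \textit{type} $f=f_C$ to distinct variables.
We write $x_C=(x_{i_1},\dots,x_{i_{k_f}})$ and $C(x)=f(x_C)$, and we also use $C$ for its set of variables.
An \textit{instance} is a probability vector $w$ on constraints.
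Put
\[
\val_w(x)=\sum_Cw_CC(x),\qquad \OPT(w)=\max_x\val_w(x),\qquad \alpha_0=\inf_w\OPT(w),
\]
where the infimum is over instances of all sizes.
A uniformly random assignment gives every constraint expected payoff at least $|D|^{-k}$, so $\alpha_0>0$.
If a convex combination is taken of instances on disjoint sets of variables, then $\OPT$ combines linearly.

Let $d=|D|-1$.
We represent the letters $a\in D$ by the vertices $v_a\in\R^d$ of a regular simplex inscribed in the unit sphere.
Boolean letters are thus $\pm1$.
For a string $a$, $v_a$ is the concatenation of the vectors of its letters.
Implied constants depend only on $\F$ and on the ratio under discussion.

\subsection{Quantum Relaxation Based Optimization Algorithms}
\begin{defn}\label{def:relax}
A \textit{relaxation} of $m$ variables on $n$ qubits consists of states $\rho_x$ for $x\in D^m$, Hermitian operators $H_C$ with
\begin{equation}
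\Tr[H_C\rho_x]\geq C(x)\qquad\text{for all $C$ and $x$},\label{eq:complete}
\end{equation}
and a \textit{rounding} $\mathcal R$, which is any map from $n$-qubit states to distributions on $D^m$.
Let $H_w=\sum_Cw_CH_C$.
The relaxation has \textit{ratio} $\alpha$ if, for every instance $w$ and state $\rho$,
\[
\Tr[H_w\rho]\geq\OPT(w)\implies\E_{y\sim\mathcal R(\rho)}\val_w(y)\geq\alpha\,\OPT(w).
\]
\end{defn}

We may also fix a set of allowed constraints in advance and let the relaxation depend on it.
QRAO has this form once the graph has been colored.
Some independence from the instance is necessary, since otherwise the encoding could contain an optimal solution.

Our constructions have the stronger property
\begin{equation}
\E_{y\sim\mathcal R(\rho)}C(y)\geq\alpha\,\Tr[H_C\rho]\qquad\text{for all $C$ and $\rho$}.\label{eq:strong}
\end{equation}
It implies $\OPT(w)\leq\lambda_{\max}(H_w)\leq\OPT(w)/\alpha$ for all $w$.
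Conversely, these eigenvalue bounds give a rounding satisfying \eqref{eq:strong}, by the minimax theorem applied to each $\rho$.
So our lower bounds also apply to approximating $\OPT(w)$ by a top eigenvalue.
In particular, the choice $n=0$ and $H_C=1$ has ratio $\alpha_0$.

We call a relaxation \textit{classical} if its terms commute.
In a common eigenbasis it is a randomized encoding into $n$ bits.

\subsection{Quantum Random Access Codes}
We need one form of the argument behind Nayak's bound~\cite{nayak}.
Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and expectations over strings are uniform.

\begin{lem}\label{lem:block}
Let $\sigma_x\succeq0$, for $x\in D^m$, be $n$-qubit operators of trace at most $1$, and let $\bar\sigma=\E_x\sigma_x$.
Among any $J$ disjoint sets of variables there is a set $T$ such that the operators $\sigma_y=\E[\sigma_x\mid x_T=y]$, $y\in D^T$, satisfy
\[
\chi:=\E_y\big\|\sqrt{\sigma_y}-\sqrt{\bar\sigma}\big\|_2^2\leq\frac{n+1}{J}.
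\]
\end{lem}
\begin{proof}
Add one dimension and let a register $Q$ hold the state $\hat\sigma_X=\sigma_X\oplus(1-\Tr\,\sigma_X)$ for uniform $X$.
The strings $X_T$ are independent.
By strong subadditivity and the Holevo bound, $\sum_TI(X_T:Q)\leq I(X:Q)\leq\ln(2^n+1)\leq n+1$.
So some $T$ has
\[
\E_y\,S(\hat\sigma_y\|\E_x\hat\sigma_x)=I(X_T:Q)\leq(n+1)/J,
\]
where $S$ is the relative entropy.
It remains to use $S(\rho\|\sigma)\geq\|\sqrt\rho-\sqrt\sigma\|_2^2$ and drop the added dimension.
If $\rho$ and $\sigma$ have eigenpairs $(p_i,e_i)$ and $(p'_j,e'_j)$, this is the classical inequality between relative entropy and Hellinger distance for the distributions $p_i|\braket{e_i|e'_j}|^2$ and $p'_j|\braket{e_i|e'_j}|^2$.
\end{proof}

\section{A Dichotomy for Quantum Relaxations}
\subsection{The Threshold}
A \textit{signed distribution} is a real vector $u$ whose entries sum to $1$.
Define
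\[
\Cov(u)=\mathrm{diag}(u)-uu^{\mathsf T}.
\]
This matrix is positive semidefinite exactly when $u\geq0$.

\begin{defn}
A \textit{signed solution} of $w$ gives each variable a label $z_i\in\R^d$, and each constraint $C$ a signed distribution $u_C$ on $D^{k_{f_C}}$, such that $\sum_au_C(a)v_a=z_C$.
Its \textit{value} is $\sum_Cw_C\langle f_C,u_C\rangle$.
It is \textit{feasible} if
\begin{equation}
M_f:=\sum_{C:\,f_C=f}w_C\,\Cov(u_C)\succeq0\qquad\text{for every }f\in\F.\label{eq:feasible}
\end{equation}
Let $\AVG(w)$ be the supremum of the values of feasible signed solutions.
The \textit{threshold} of $\F$ is
\[
\alpha_*=\inf_w\frac{\OPT(w)}{\AVG(w)}.
\]
\end{defn}

The condition involving $z_C$ says that the constraints agree on the marginal of each variable.
Requiring $\Cov(u_C)\succeq0$ for every $C$ would give the basic linear program, and \eqref{eq:feasible} is the average of those requirements.
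Its diagonal shows that
\begin{equation}
\bar u_f(a):=\sum_{C:\,f_C=f}w_Cu_C(a)\geq0,\qquad\text{and}\qquad\sum_{f,a}\bar u_f(a)=1.\label{eq:ubar}
\end{equation}
Hence $\OPT\leq\AVG\leq1$ and $\alpha_0\leq\alpha_*\leq1$.
The threshold also has a dual description.

\begin{defn}
A \textit{quadratic scheme} with ratio $\alpha>0$ is a family of concave polynomials $q_f:(\R^d)^{k_f}\to\R$ of degree at most two such that
\begin{itemize}
\item[(a)] $q_f(v_a)\geq f(a)$ for all $f$ and $a$;
\item[(b)] $\alpha\sum_Cw_Cq_{f_C}(z_C)\leq\OPT(w)$ for all instances $w$ and all labels $z_i\in\R^d$.
\end{itemize}
\end{defn}

\begin{prop}\label{prop:dual}
Every quadratic scheme has ratio at most $\alpha_*$.
For every $0<\alpha<\alpha_*$ there is a scheme with ratio $\alpha$ whose polynomials are strictly concave.
\end{prop}
\begin{proof}
Let the quadratic part of $q_f$ be $-z^{\mathsf T}Q_fz$, and put $\Lambda_f(a,a')=v_a^{\mathsf T}Q_fv_{a'}$.
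Then $\Lambda_f\succeq0$, and for a constraint of type $f$ in a signed solution,
\[
q_f(z_C)=\sum_au_C(a)q_f(v_a)+\Tr[\Lambda_f\Cov(u_C)].
\]
By \eqref{eq:feasible}, \eqref{eq:ubar} and (a), the sum $\sum_Cw_Cq_{f_C}(z_C)$ is at least the value of the solution if it is feasible.
So (b) gives the first claim.

For the second claim, consider the set $\mathcal K$ of all points
\[
\big(\alpha_*\cdot\text{value}-\OPT(w),\ (M_f)_f\big)
\]
arising from instances and signed solutions, feasible or not.
Each $M_f$ lies in the space of symmetric matrices that annihilate the all-ones vector $\mathbf1$.
Disjoint unions show that $\mathcal K$ is convex.
By the definition of $\alpha_*$, it misses the convex cone $\{(s,M):s>0,\ M_f\succeq0\text{ for all }f\}$.
Separation gives $\lambda\geq0$ and $\Lambda_f\succeq0$ with $\Lambda_f\mathbf1=0$, not all zero, such that
\[
\lambda s+\sum_f\Tr[\Lambda_fM_f]\leq0\qquad\text{on }\mathcal K.
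\]
An instance that uses every type, with all $u_C$ uniform, has every $M_f$ positive definite on $\mathbf1^\perp$.
Therefore $\lambda>0$, and we rescale so that $\lambda\alpha_*=1$.

For $\zeta>0$ put
\[
p_f(u)=\langle f,u\rangle+\Tr[(\Lambda_f+\zeta I)\Cov(u)].
\]
This is a strictly concave quadratic, equal to $f(a)$ at the point mass on $a$.
Since $\Tr\,\Cov(u)\leq1$, every signed solution satisfies
\[
\sum_Cw_Cp_{f_C}(u_C)\leq\frac{\OPT(w)}{\alpha_*}+\zeta\leq\Big(\frac1{\alpha_*}+\frac\zeta{\alpha_0}\Big)\OPT(w).
\]
For small $\zeta$ this is at most $\OPT(w)/\alpha$.
Let $q_f(z)$ be the maximum of $p_f(u)$ over signed distributions with $\sum_au(a)v_a=z$.
Maximizing a strictly concave quadratic over the fibers of a surjective affine map gives a strictly concave quadratic.
Conditions (a) and (b) follow.
\end{proof}

\subsection{Quantum Relaxation Using a Quadratic Scheme}\label{sec:construction}
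Fix a strictly concave scheme, and write
\[
q_f(z)=\gamma_f-\sum_j\ell_{f,j}(z)^2
\]
with finitely many real affine functions $\ell_{f,j}$.
Let $\theta,\zeta\in(0,1)$ be small constants.

Split the variables arbitrarily into $\lceil m/b\rceil$ blocks of size at most $b$.
A block $B$ gets $\lceil\log_2(1+db)\rceil$ qubits, containing orthonormal vectors $\ket0$ and $\ket{i,s}$ for $i\in B$ and $s\in[d]$.
For labels with $\|z_i\|\leq1$, define
\begin{equation}
\ket{\Psi_z}=\bigotimes_B\Bigg(\sqrt{1-\frac\theta b\sum_{i\in B}\|z_i\|^2}\,\ket0+\sqrt{\frac\theta b}\sum_{i\in B,\,s\in[d]}z_{i,s}\ket{i,s}\Bigg).\label{eq:code}
\end{equation}
The codeword $\rho_x$ is this state with $z_i=v_{x_i}$.
Let $A_{i,s}=\sqrt{b/\theta}\,\ket0\bra{i,s}$, acting on the block of $i$.
For a constraint $C$ of type $f$, let $\ell_{f,j}(A_C)$ be obtained from $\ell_{f,j}(z_C)$ by substituting $A_{i,s}$ for $z_{i,s}$.
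The Hamiltonian term is
\begin{equation}
H_C=(\gamma_f+\zeta)I-\sum_j\ell_{f,j}(A_C)^\dagger\,\ell_{f,j}(A_C).\label{eq:term}
\end{equation}
Variables of one constraint may lie in the same block.

The operators $A_{i,s}$ are not Hermitian, but every $\ket{\Psi_z}$ is an approximate eigenvector of all of them.
So the terms \eqref{eq:term} nearly reproduce $q_f$ on codewords, while their negative squares control the energy of every other state.

The rounding is Algorithm~\ref{alg:round}.
Like the individual rounding of~\cite{teramoto}, it estimates single-variable observables.
It then applies a random table $P$, supplied by the next lemma.
For distributions $P_1,\dots,P_{k_f}$ on $D$, we write $f(P_1,\dots,P_{k_f})$ for the expected payoff on independent samples.

\begin{algorithm}[tb]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}\SetAlgoNoLine
\caption{Rounding for the relaxation \eqref{eq:code}--\eqref{eq:term}}
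\label{alg:round}
\Input{Copies of a state $\rho$; the set $Z$ and random table $P$ of Lemma~\ref{lem:table}.}
\Output{An assignment $y\in D^m$.}
Estimate $z_{i,s}=\Tr[\frac12(A_{i,s}+A_{i,s}^\dagger)\rho]$ for all $i$ and $s$.\\
Let $\hat z_i$ be a point of $Z$ nearest to the estimate of $z_i$.\\
Draw one table $P$.\\
Draw each $y_i$ independently from $P(\hat z_i)$.\\
\Return{$y$}
\end{algorithm}

\subsection{Proof of the Approximation Ratio}
\begin{lem}\label{lem:table}
Fix a strictly concave scheme with ratio $\alpha_1$, and let $0<\alpha_2<\alpha_1$.
There are $\zeta,\xi\in(0,1)$, a finite set $Z\subset\R^d$, and a finitely supported random map $P$ from $Z$ to distributions on $D$, with the following property.
If $\|z'_j-z_j\|\leq\xi$ and $\hat z_j$ is a point of $Z$ nearest to $z'_j$, for $j=1,\dots,k_f$, then
\[
\E_Pf\big(P(\hat z_1),\dots,P(\hat z_{k_f})\big)\geq\alpha_2\,(q_f(z)+\zeta).
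\]
\end{lem}
\begin{proof}
Choose $\zeta$ so that $(1-2\zeta|D|^k)\alpha_1\geq\alpha_2$.
By strict concavity, there is $R$ such that $q_f(z)+1\leq0$ whenever some $\|z_j\|>R$.
In that case there is nothing to prove.
Let $Z$ be a $\xi$-net of the ball of radius $R$.
In the remaining case $\|\hat z_j-z_j\|\leq3\xi$, so $q_f(\hat z)\geq q_f(z)-\zeta$ if $\xi$ is small.

Let $\omega$ be any distribution on pairs $(f,\hat z)$ with $\hat z\in Z^{k_f}$.
Form an instance on $Z\times[h]$ by drawing $(f,\hat z)$ from $\omega$, drawing distinct uniform indices $j_1,\dots,j_{k_f}\in[h]$, and applying $f$ to $(\hat z_1,j_1),\dots,(\hat z_{k_f},j_{k_f})$.
Label each variable by its first coordinate.
By (b), the optimum is at least $\alpha_1\E_\omega q_f(\hat z)$.
The letter frequencies of an optimal assignment define a table $P$, and $\E_\omega f(P(\hat z))$ is within $k^2/h$ of the optimum.
Let $h\to\infty$ and use compactness.
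For every $\omega$ we get a table with $\E_\omega f(P(\hat z))\geq\alpha_1\E_\omega q_f(\hat z)$.

There are finitely many pairs $(f,\hat z)$.
The minimax theorem and Carath\'eodory's theorem therefore give a finite mixture of tables with $\E_Pf(P(\hat z))\geq\alpha_1q_f(\hat z)$ for all of them.
With probability $2\zeta|D|^k$, use the uniform distribution on $D$ instead.
The expected payoff is then at least
\[
(1-2\zeta|D|^k)\alpha_1(q_f(z)-\zeta)+2\zeta\geq(1-2\zeta|D|^k)\alpha_1(q_f(z)+\zeta).
\]
This proves the claim when $q_f(z)+\zeta>0$, and otherwise the claim is trivial.
\end{proof}

\begin{thm}\label{thm:upper}
Let $0<\alpha<\alpha_*$ and $1\leq b\leq m$.
There is a relaxation of $m$ variables on
\[
n=\lceil m/b\rceil\,\lceil\log_2(1+db)\rceil
\]
qubits that satisfies \eqref{eq:strong}, and so has ratio $\alpha$.
Each term acts on at most $k$ blocks and has norm $O(b)$.
The rounding uses $O(b^2)$ copies and polynomial time.
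Given $w$, one can compute in polynomial time a product of block states with energy at least $\OPT(w)$.
\end{thm}
\begin{proof}
Choose $\alpha<\alpha_2<\alpha_1<\alpha_*$.
Take a scheme with ratio $\alpha_1$ from Proposition~\ref{prop:dual}, and take $\zeta,\xi,Z,P$ from Lemma~\ref{lem:table}.

Applying $A_{i,s}$ to $\ket{\Psi_z}$ replaces the state of one block by $z_{i,s}\ket0$.
That block state is within distance $\sqrt{2\theta}$ of $\ket0$.
Hence $\|(A_{i,s}-z_{i,s})\ket{\Psi_z}\|\leq\sqrt{2\theta}$, and
\[
\|\ell_{f,j}(A_C)\ket{\Psi_z}\|\leq|\ell_{f,j}(z_C)|+O(\sqrt\theta).
\]
For a small constant $\theta$, independent of $b$ and $m$, this gives
\begin{equation}
\bra{\Psi_z}H_C\ket{\Psi_z}\geq q_{f_C}(z_C)+\zeta/2\qquad\text{whenever all }\|z_i\|\leq1.\label{eq:coherent}
\end{equation}
With (a), this proves \eqref{eq:complete}.
Next, maximize the concave function $\sum_Cw_Cq_{f_C}(z_C)$ over $\|z_i\|\leq1$ to accuracy $\zeta/4$.
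Its maximum is at least $\OPT(w)$, so \eqref{eq:coherent} gives the required product state.
The norm bound follows from $\|A_{i,s}\|^2=b/\theta$.

Now let $\rho$ be any state, and put $z_{i,s}=\mathrm{Re}\,\Tr[A_{i,s}\rho]$.
Every operator $X$ satisfies $\Tr[X^\dagger X\rho]\geq|\Tr[X\rho]|^2\geq(\mathrm{Re}\,\Tr[X\rho])^2$.
Therefore
\[
\Tr[H_C\rho]\leq q_{f_C}(z_C)+\zeta.
\]
Each observable in Algorithm~\ref{alg:round} has variance $O(b)$.
By Chebyshev's inequality, $O(b)$ shots per observable estimate the labels of any given constraint within $\xi$ with probability at least $\alpha/\alpha_2$.
Different blocks can be measured on the same copy, so $O(b^2)$ copies suffice.
Payoffs are nonnegative, and Lemma~\ref{lem:table} now gives \eqref{eq:strong}.
\end{proof}

Taking $b=m$ gives $\log_2m+O(1)$ qubits, and exactly $\lceil\log_2(m+1)\rceil$ for Boolean variables.
A constant $b$ gives compression ratio $\Omega(b/\log(b+1))$ with local terms of constant norm.

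\begin{remark}
{\normalfont The relaxations in~\cite{fuller,teramoto} have equality in \eqref{eq:complete}.
We can arrange this with $O(\log m)$ more qubits and terms of norm $O(m^k)$.
The excess $\Tr[H_C\rho_x]-C(x)$ above is a bounded nonnegative function of $x_C$.
Append a register holding $(S,x_S)$ for a uniformly random $k$-set $S$.
The excess is the expectation of a nonnegative diagonal operator on this register, which we subtract from $H_C$.
This only lowers energies, so \eqref{eq:strong} still holds.}
\end{remark}

\subsection{Proof of the Space Lower Bound}
We first turn the guarantee of Definition~\ref{def:relax} into operator inequalities.
This needs an argument, since the guarantee says nothing about states below the optimum and gives no bound on the terms.
Let $\Delta(w)=\max_i\sum_{C\ni i}w_C$.

\begin{lem}\label{lem:promise}
Suppose a relaxation has ratio $\alpha\in(0,1]$.
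If $0<c<1$ and $\lambda_{\max}(H_w)\geq c$, then
\[
\OPT(w)\geq\alpha c\Big(1-\frac{k\Delta(w)}{1-c}\Big).
\]
\end{lem}
\begin{proof}
We may assume $\OPT(w)<\alpha c$.
Fix $\rho$ with $e=\Tr[H_w\rho]\geq c$.
The function $V(w')=\E_{y\sim\mathcal R(\rho)}\val_{w'}(y)$ is linear in $w'$, and $V(w)\leq\OPT(w)<\alpha c$.

Put $g_C=\Tr[H_C\rho]-e$ and $G=\sum_{g_C>0}w_Cg_C=\sum_{g_C<0}w_C|g_C|$.
Define a random instance $w'$ as follows.
If $g_C=0$, choose the single constraint $C$ with probability $w_C$.
If $g_C>0>g_{C'}$, choose with probability $w_Cw_{C'}(g_C+|g_{C'}|)/G$ the instance whose weights on $C$ and $C'$ are proportional to $|g_{C'}|$ and $g_C$.
Then $\E w'=w$, and $\Tr[H_{w'}\rho]=e$ always.

We have $\OPT(w')=1$ unless $w'$ consists of two constraints that share a variable.
In that case, satisfying $C$ shows that $1-\OPT(w')\leq g_C/(g_C+|g_{C'}|)$.
Hence
\[
\E[1-\OPT(w')]\leq\frac1G\sum_{g_C>0}w_Cg_C\sum_{C'\cap C\neq\emptyset}w_{C'}\leq k\Delta(w).
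\]
By Markov's inequality, $\OPT(w')\geq c$ with probability at least $1-k\Delta(w)/(1-c)$.

For such a $w'$, continuity gives $\lambda\in(0,1]$ with $\OPT((1-\lambda)w+\lambda w')=c$.
The state $\rho$ has energy $e\geq c$ for this mixture.
So the guarantee applies, and $(1-\lambda)V(w)+\lambda V(w')\geq\alpha c$.
Since $V(w)<\alpha c$, we get $V(w')\geq\alpha c$.
The lemma follows from $\OPT(w)\geq V(w)=\E V(w')$ and $V\geq0$.
\end{proof}

A \textit{placement} $\pi$ of an instance $w$ is an injection of its variables into $[m]$.
We write $\pi C$ and $\pi w$ for the resulting constraints and instance.

\begin{lem}\label{lem:operators}
Let $\alpha\in(0,1]$, $0<c<1$ and $\OPT(w)<\alpha c$.
After replacing $w$ by an equally weighted disjoint union of enough copies of it, there is $K>0$ with the following property.
For every relaxation with ratio $\alpha$, the operators $L_C=cI-H_C$ and $L_{\pi w}=cI-H_{\pi w}$ satisfy
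\begin{equation}
L_{\pi w}\succ0,\qquad L_C+KL_{\pi w}\succ0\label{eq:operators}
\end{equation}
for all placements $\pi$ and constraints $C$.
\end{lem}
\begin{proof}
Taking copies keeps $\OPT(w)$ fixed and makes $\Delta(w)$ arbitrarily small.
So we can choose the number of copies and $\tau\in(0,1)$ such that
\[
\OPT(w)+\tau<\alpha c\Big(1-\frac{k(\Delta(w)+\tau)}{1-c}\Big).
\]
Apply Lemma~\ref{lem:promise} to $\pi w$, and to the instance with weight $1-\tau$ on $\pi w$ and weight $\tau$ on $C$.
Both top eigenvalues are less than $c$.
Take $K=(1-\tau)/\tau$.
\end{proof}

Call an instance \textit{linear} if any two constraints in its support share at most one variable.
The next lemma uses a standard random lift.

\begin{lem}\label{lem:linear}
If $w$ has a feasible signed solution of value $\beta$, then for every $\varepsilon>0$ there is a linear instance with optimum at most $\OPT(w)+2\varepsilon$ and a feasible signed solution of value $\beta$.
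\end{lem}
\begin{proof}
Replace each of the $m_0$ variables by $h$ copies.
For each constraint $C$, draw $\Gamma h$ independent lifts, each of weight $w_C/(\Gamma h)$, by choosing a uniform copy of each of its variables.
A fixed assignment has expected value at most $\OPT(w)$.
By Hoeffding's inequality, its value exceeds $\OPT(w)+\varepsilon$ with probability at most $e^{-2\varepsilon^2\Gamma h}$.
For a large constant $\Gamma$, the union bound over $|D|^{m_0h}$ assignments is at most $e^{-h}$.

Two lifts share two variables with probability at most $k^2/h^2$.
The expected number of such pairs is therefore bounded independently of $h$.
Choose an outcome with optimum at most $\OPT(w)+\varepsilon$ and a bounded number of such pairs.
Move every lift in such a pair to its own fresh copies of its variables.
For large $h$ this raises the optimum by at most $\varepsilon$.
Give each copy and each lift the label or signed distribution of its original.
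The value and the matrices $M_f$ are unchanged.
\end{proof}

\begin{thm}\label{thm:lower}
For every $\alpha>\alpha_*$ there is $\delta>0$ such that, for all large $m$, every relaxation of $m$ variables with ratio $\alpha$ has $n\geq\delta m$.
For a suitable constant $t$, this holds even if the only allowed constraints are those inside $\lfloor m/t\rfloor$ fixed disjoint sets of $t$ variables.
\end{thm}

The idea is that a small register barely depends on a typical set of $t$ variables.
We can then combine square roots of its codewords with signed coefficients, at almost no cost in normalization.
Condition \eqref{eq:feasible} is what bounds the energy of the result.

\begin{proof}
We may assume $\alpha\leq1$.
There are an instance $w$, a feasible signed solution $(z,u)$ of value $\beta\leq1$, and $c\in(0,\beta)$ with $\OPT(w)<\alpha c$.
By Lemmas~\ref{lem:linear} and~\ref{lem:operators}, we may assume that $w$ is linear and that \eqref{eq:operators} holds.
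Taking disjoint copies preserves linearity, feasibility and $\beta$.

Let $t>2k$ be at least the number of variables of $w$.
Implied constants below depend on $\F,w,u,K$, but not on $t,m,n$.
Fix $J=\lfloor m/t\rfloor$ disjoint sets of $t$ variables.
All constraints and placements will lie inside these sets.
The proof of Lemma~\ref{lem:promise} uses only constraints in the support of its instance, so this also proves the last sentence of the theorem.

\medskip\noindent\textit{Step 1: normalization.}
Fix one placement $\pi_0$ and let $N=L_{\pi_0w}\succ0$.
Put
\[
\sigma_x=N^{1/2}\rho_xN^{1/2},\qquad \tilde L_C=N^{-1/2}L_CN^{-1/2},\qquad B_C=\tilde L_C+KI.
\]
By \eqref{eq:complete} and \eqref{eq:operators},
\begin{equation}
\Tr\,\sigma_x\leq1,\qquad \Tr[\tilde L_C\sigma_x]\leq c-C(x),\qquad B_C\succeq0,\qquad \sum_Cw_C\tilde L_{\pi C}\succeq0\label{eq:normal}
\end{equation}
for every placement $\pi$.
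Take $T$ and $\chi$ from Lemma~\ref{lem:block}.
It suffices to bound $\chi$ below by a positive constant, so assume $\chi\leq1$.

\medskip\noindent\textit{Step 2: expanding the square root.}
Let $\psi(y)=\sqrt{\sigma_y}$ for $y\in D^T$, and let $\nu=\Tr\,\bar\sigma\leq1$.
For a constraint $C$ inside $T$, define $\langle X,Y\rangle_C=\Tr[X^\dagger B_CY]$, with seminorm $\|\cdot\|_C$.
By \eqref{eq:normal},
\begin{equation}
\|\psi(y)\|_C^2\leq c-C(y)+K\|\psi(y)\|_2^2\leq1+K.\label{eq:pointwise}
\end{equation}
Write the orthogonal (Efron--Stein) decomposition $\psi(y)=\sum_{S\subseteq T}\psi_S(y_S)$, in which $\psi_S$ has mean zero in each of its coordinates~\cite[Section 8.3]{odonnell}.
Distinct components are orthogonal in expectation for every sesquilinear form.
Hence
\begin{equation}
\sum_S\E\|\psi_S\|_C^2\leq1+K,\qquad \sum_{S\neq\emptyset}\E\|\psi_S\|_2^2\leq\chi,\qquad \|\psi_\emptyset\|_2^2\geq\nu-\chi.\label{eq:parseval}
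\end{equation}
The last two bounds hold because the variance of $\psi$ is at most its mean squared distance from $\sqrt{\bar\sigma}$, and $\E\|\psi\|_2^2=\nu$.

Put $\psi^C(a)=\E[\psi(y)\mid y_C=a]=\sum_{S\subseteq C}\psi_S(a_S)$.
The event $y_C=a$ has probability at least $|D|^{-k}$.
So $\E[\|\psi(y)\|_2^2\mid y_C=a]\leq(\sqrt\nu+\sqrt{|D|^k\chi})^2$.
Convexity and \eqref{eq:pointwise} give
\begin{equation}
\|\psi^C(a)\|_C^2\leq c-f_C(a)+K\nu+O(\sqrt\chi).\label{eq:diagonal}
\end{equation}

\medskip\noindent\textit{Step 3: a test operator.}
Let $\mathcal S$ be the family of sets of variables contained in some constraint of $w$, including the empty set.
For $S\in\mathcal S$, let $u_S$ be the marginal on $D^S$ of $u_C$, for a constraint $C\supseteq S$.
This is well defined: the labels determine the one-variable marginals, and by linearity a larger set lies in only one constraint.
For a uniformly random placement $\pi$ into $T$, define
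\[
\phi_\pi=\sum_{S\in\mathcal S}\sum_{a\in D^S}u_S(a)\,\psi_{\pi S}(a),
\]
where the letter $a_i$ is put in position $\pi(i)$.
There are boundedly many terms, so \eqref{eq:parseval} gives $\|\phi_\pi-\psi_\emptyset\|_2=O(\sqrt\chi)$.
Thus
\begin{equation}
\|\phi_\pi\|_2^2\geq\nu-O(\sqrt\chi).\label{eq:norm}
\end{equation}
For a constraint $C$ of $w$, the terms with $S\subseteq C$ sum to
\[
\phi_{\pi,C}=\sum_au_C(a)\,\psi^{\pi C}(a).
\]
Consider a term with $S\not\subseteq C$, and condition on the restriction of $\pi$ to $C$.
This fixes the seminorm $\|\cdot\|_{\pi C}$.
The set $\pi S$ is still uniform over $\binom{t-|C|}{|S\setminus C|}\geq t-k$ distinct sets.
By \eqref{eq:parseval}, $\E_\pi\E_y\|\psi_{\pi S}\|_{\pi C}^2\leq(1+K)/(t-k)$.
Cauchy--Schwarz over the boundedly many pairs $(S,a)$ gives
\begin{equation}
\E_\pi\|\phi_\pi-\phi_{\pi,C}\|_{\pi C}^2=O(1/t).\label{eq:error}
\end{equation}

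\medskip\noindent\textit{Step 4: its energy.}
For a constraint $C$ of type $f$, define
\[
G_f(a,a')=\E_\pi\,\mathrm{Re}\,\langle\psi^{\pi C}(a),\psi^{\pi C}(a')\rangle_{\pi C}.
\]
This matrix is positive semidefinite.
It depends only on $f$, because $\pi C$ is a uniform constraint of that type inside $T$.
Using \eqref{eq:feasible}, and then \eqref{eq:ubar} and \eqref{eq:diagonal},
\begin{align*}
\sum_Cw_C\,\E_\pi\|\phi_{\pi,C}\|_{\pi C}^2
&=\sum_Cw_C\,u_C^{\mathsf T}G_{f_C}u_C
\leq\sum_{f,a}\bar u_f(a)\,G_f(a,a)\\
&\leq c-\beta+K\nu+O(\sqrt\chi).
\end{align*}
The right side is $O(1)$.
By Minkowski's inequality and \eqref{eq:error}, replacing $\phi_{\pi,C}$ by $\phi_\pi$ adds $O(t^{-1/2})$.
Now use \eqref{eq:norm} and the last inequality of \eqref{eq:normal}:
\begin{align*}
0&\leq\E_\pi\sum_Cw_C\Tr[\phi_\pi^\dagger\tilde L_{\pi C}\phi_\pi]
=\E_\pi\Big[\sum_Cw_C\|\phi_\pi\|_{\pi C}^2-K\|\phi_\pi\|_2^2\Big]\\
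&\leq c-\beta+O(\sqrt\chi)+O(t^{-1/2}).
\end{align*}
Fix $t$ so that the last term is at most $(\beta-c)/2$.
Then $\chi$ is at least a positive constant, and $n+1\geq\chi\lfloor m/t\rfloor$ finishes the proof.
\end{proof}

\subsection{Classical Encodings, Norms and Copies}
The relaxation of Theorem~\ref{thm:upper} uses non-commuting terms, large norms and many copies.
With $o(m)$ qubits, each of these is necessary.

\begin{thm}\label{thm:costs}
For every $\alpha>\alpha_0$ there is $\delta>0$ such that, for all large $m$, every relaxation of $m$ variables on $n$ qubits with ratio $\alpha$ satisfies the following.
\begin{itemize}
\item[(1)] If it is classical, then $n\geq\delta m$.
\item[(2)] If $\|H_C\|\leq\kappa$ for all $C$, then $n\kappa\geq\delta m$.
\item[(3)] If its rounding is a measurement of $s$ copies of the state, then $ns\geq\delta m$.
\end{itemize}
\end{thm}
\begin{proof}
Assume $\alpha\leq1$.
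Choose $w$ and $c\in(0,1)$ with $\OPT(w)<\alpha c$, and apply Lemma~\ref{lem:operators}.
Let $t$ be the number of variables of the resulting $w$.
In each part we apply Lemma~\ref{lem:block} to $\lfloor m/t\rfloor$ disjoint $t$-sets, and place $w$ in the set $T$ that it provides.
For each constraint $C$ of $w$, fix $y(C)\in D^T$ on which $C$ has payoff $1$.
Since $t$ is constant, every $y\in D^T$ satisfies
\begin{equation}
\|\sigma_y-\bar\sigma\|_1\leq2\|\sqrt{\sigma_y}-\sqrt{\bar\sigma}\|_2=O(\sqrt\chi).\label{eq:close}
\end{equation}

(1) Replace each codeword by its diagonal part in a common eigenbasis of the terms, and normalize as in Step 1 above.
All operators in \eqref{eq:normal} are now diagonal.
Let $\sigma_*$ be the entrywise minimum of the operators $\sigma_y$.
Then $0\preceq\sigma_*\preceq\sigma_y$, and $\Tr[\sigma_y-\sigma_*]=O(\sqrt\chi)$ by \eqref{eq:close}.
Since $\tilde L_C\succeq-KI$,
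\[
\Tr[\tilde L_C\sigma_*]\leq\Tr[\tilde L_C\sigma_{y(C)}]+K\,\Tr[\sigma_{y(C)}-\sigma_*]\leq c-1+O(\sqrt\chi).
\]
The $w$-average of the left side is nonnegative, so $\chi=\Omega(1)$.

(2) Take $\sigma_x=\rho_x$, and note that $\kappa\geq1$.
We may assume $\kappa\chi\leq1$.
Let $N=L_w$, and let $B$ be either $N$ or $L_C+KN$.
Then $B\succeq0$, $\|B\|=O(\kappa)$, and $\Tr[B\sigma_y]=O(1)$ by \eqref{eq:complete}.
The triangle inequality gives
\[
\big|\sqrt{\Tr[B\sigma_y]}-\sqrt{\Tr[B\bar\sigma]}\big|\leq\|B\|^{1/2}\|\sqrt{\sigma_y}-\sqrt{\bar\sigma}\|_2=O(\sqrt{\kappa\chi}).
\]
Applying this to both choices of $B$, with $y=y(C)$, gives $\Tr[L_C\bar\sigma]\leq c-1+O(\sqrt{\kappa\chi})$.
Since $L_w\succeq0$, we get $\kappa\chi=\Omega(1)$.
Part (1) excludes $n=0$, so $n\kappa=\Omega(m)$.

(3) Take $\sigma_x=\rho_x^{\otimes s}$.
If $C(x)=1$, then $\rho_x$ reaches the optimum of the instance consisting of $C$ alone.
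So measuring $\sigma_{y(C)}$ gives $C$ expected payoff at least $\alpha$.
By \eqref{eq:close}, measuring $\bar\sigma$ gives every constraint of $w$ expected payoff at least $\alpha-O(\sqrt\chi)$.
Since $\OPT(w)<\alpha$, we get $\chi=\Omega(1)$, where now $\chi\leq(ns+1)/\lfloor m/t\rfloor$.
\end{proof}

Theorem~\ref{thm:upper} has $n\kappa=O(m\log(b+1))$, so part (2) is tight up to a logarithmic factor for $\alpha_0<\alpha<\alpha_*$.
Part (3) shows that single-shot procedures such as magic state rounding cannot keep a non-trivial ratio as the compression grows.
Together, the three theorems give the limit of the trade-off.

\begin{cor}
Let $\alpha(r)$ be the supremum of the ratios attained, for infinitely many $m$, by relaxations with $n\leq m/r$.
Then $\alpha(r)\geq\alpha_*$ for all $r$, and $\alpha(r)\to\alpha_*$ as $r\to\infty$.
For classical relaxations the corresponding limit is $\alpha_0$.
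\end{cor}

\subsection{Thresholds of Concrete Problems}\label{sec:examples}
Suppose every $f\in\F$ has a distribution on $f^{-1}(1)$ with uniform marginals.
Then $\AVG(w)=1$ for all $w$, so $\alpha_*=\alpha_0$.
This covers MaxCut, where complete graphs show that $\alpha_0=\frac12$.

In the remaining examples the variables are Boolean, with $+1$ meaning true.
A literal has label $z_i$, or $-z_i$ if it is negated.
Let $\clip(\xi)$ be the point of $[-1,1]$ nearest to $\xi$.
To verify condition (b) of a scheme, it suffices to give a random assignment with $\E\,C(y)\geq\alpha q_{f_C}(z_C)$ for all $C$.

\begin{thm}
For the maximum directed cut problem, $\alpha_0=\frac14$ and $\alpha_*=2\sqrt3-3$.
\end{thm}
\begin{proof}
Complete directed graphs and the uniformly random cut give $\alpha_0=\frac14$.
Let $\beta=2\sqrt3-3$, so that $\beta^2/3+2\beta=1$.
An arc $(i,j)$ is the conjunction of two literals, with labels $\xi_1=z_i$ and $\xi_2=-z_j$.
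Put
\[
U=\frac{\beta(\xi_1+\xi_2)}2,\qquad V=\frac{\beta|\xi_1-\xi_2|}2,\qquad q=\frac1{4\beta}\Big(1+2U-\frac{U^2}3-\frac{V^2}{\beta^2}\Big).
\]
Then $q$ is a concave quadratic that equals the payoff at all four Boolean points.
Set each variable independently, making a literal true with probability $\frac12(1+\clip(\beta\xi))$.
Since $\beta<1$, condition (b) follows from
\[
(1+\clip(U+V))(1+\clip(U-V))\geq1+2U-U^2/3-V^2.
\]
There are four cases.
\begin{itemize}
\item If $U-V\leq-1$, the left side is $0$ and the right side is at most $-(V-1)^2$.
\item If $U-V\geq1$, the left side is $4$, which is the maximum of the right side.
\item If $|U-V|<1$ and $U+V\leq1$, the difference of the two sides is $4U^2/3$.
\item If $|U-V|<1<U+V$, the difference is $(1-V)^2+U^2/3$.
\end{itemize}
Thus $\alpha_*\geq\beta$.

Suppose some scheme $q(z_i,z_j)$ has ratio $\alpha>\beta$, and let $G(\mu)=4\alpha q(\mu,-\mu)$.
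Condition (a) gives $G(-1)\geq0$ and $G(1)>4\beta$.
Condition (b) for a single arc gives $G\leq4$ everywhere.
For complete directed graphs with all labels $0$, it gives $G(0)\leq1$.
The polynomial $G_*(\mu)=1+2\beta\mu-\beta^2\mu^2/3$ takes the values $0,1,4\beta,4$ at $\mu=-1,0,1,3/\beta$.
At these points $G-G_*$ is therefore $\geq0$, $\leq0$, $>0$ and $\leq0$, respectively.
The first three signs make this quadratic strictly convex, and the last three make it strictly concave.
This contradiction and Proposition~\ref{prop:dual} give $\alpha_*\leq\beta$.
\end{proof}

\begin{thm}
Let $k\geq2$.
For MaxSAT with clauses of length at most $k$, $\alpha_0=\frac12$ and $\alpha_*=\frac34$.
\end{thm}
\begin{proof}
Two opposite unit clauses and the uniformly random assignment give $\alpha_0=\frac12$.
The four clauses of length two on a pair of variables have $\OPT=\frac34$.
They have $\AVG=1$, using the uniform distribution on the assignments that make exactly one literal of the clause true.
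So $\alpha_*\leq\frac34$.

For a clause with labels $\xi_1,\dots,\xi_j$ of mean $\mu$, put $q=\frac43(1-\varphi_j(\mu))$, where
\[
\varphi_1=\frac12-\frac\mu3+\frac{\mu^2}{12},\qquad
\varphi_2=\frac14-\frac\mu3+\frac{\mu^2}3,\qquad
\varphi_j=\frac{\mu^2}4+\frac{1-\mu}{2j}\quad(j\geq3).
\]
Each $\varphi_j$ is convex, equals $\frac14$ at $\mu=1$ and at $\mu=-1+2/j$, and is at most $1$ at $\mu=-1$.
This gives (a).
Set each variable independently, making a literal false with probability $p(\xi)=\frac12-\frac13\clip(\xi)$.
For (b) with ratio $\frac34$, it suffices to prove $\prod_ip(\xi_i)\leq\varphi_j(\mu)$.

The minimum of $\varphi_j$ is $\frac16$ for $j\leq2$, and is $\frac{2j-1}{4j^2}\geq\frac5{12j}$ for $j\geq3$.
If some $\xi_i\geq1$, the product is at most $\frac16(\frac56)^{j-1}$.
This is at most the minimum, because $j(\frac56)^{j-1}\leq5(\frac56)^4<\frac52$.

Otherwise all $\xi_i<1$.
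Put $g(\mu)=\frac12-\frac\mu3$.
By the inequality of arithmetic and geometric means, the product is at most $\min\{\frac56,g(\mu)\}^j$.
For $j\leq2$ we have $g^j\leq\varphi_j$ everywhere.
For $j\geq3$ it is enough to show $g^j\leq\varphi_j$ on $[-1,1]$, since $g(-1)=\frac56$ and $\varphi_j$ decreases on $(-\infty,-1]$.

On $[0,1]$ we have $g^j\leq2^{-j}\leq\frac5{12j}\leq\varphi_j$.
For $\mu=-s$ with $s\in[0,1]$, we use induction on $j$.
The function
\[
\varphi_3-g^3=\frac1{24}-\frac s{12}+\frac{s^2}{12}-\frac{s^3}{27}
\]
decreases in $s$ and equals $\frac1{216}$ at $s=1$.
For the inductive step, we show that
\[
\varphi_{j+1}-g\varphi_j=\frac{(3-2s)s^2}{24}-\frac{1+s}2\Big(\frac gj-\frac1{j+1}\Big)
\]
is nonnegative.
If $s\leq\frac34$, then $g\leq\frac34\leq\frac j{j+1}$, and this is clear.
If $s\geq\frac34$, the first term is at least $\frac9{256}$ and the subtracted term is at most $\frac1{36}$.
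\end{proof}

Finally, we identify exactly which symmetric predicates have the exponential advantage.
The same one-wise independence criterion occurs in sketching~\cite{cgsv}.

\begin{prop}
Let $f:\{\pm1\}^k\to\{0,1\}$ be symmetric and nonzero, and let $\F$ consist of $f$ applied to arbitrary literals.
Then $\alpha_*>\alpha_0$ if and only if the coordinate sums of the strings accepted by $f$ are all positive or all negative.
\end{prop}
\begin{proof}
If the condition fails, some symmetric distribution on accepted strings has mean zero, so $\alpha_*=\alpha_0$.
Otherwise we may assume that all the sums are positive.
The instance with all sign patterns on one tuple shows that $\alpha_0=\E f$.
The degree-one Fourier coefficients of $f$ have a common value $\eta>0$.

Set the variables independently, giving a literal the mean $\clip(\theta\xi)$.
We have $\clip(X)\geq X-X^2$ and $|\clip(X)|\leq\min\{1,|X|\}$.
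So, for a constant $\Gamma>0$ depending only on $f$, the expected payoff is at least
\[
Q(\xi)=\alpha_0+\eta\theta\sum_i\xi_i-\Gamma\theta^2\|\xi\|^2\qquad\text{for all }\xi\in\R^k.
\]
For small $\theta>0$, the number $\alpha=\alpha_0+\eta\theta-\Gamma k\theta^2$ exceeds $\alpha_0$.
Also $Q\geq0$ on all Boolean strings, and $Q\geq\alpha$ on accepted ones.
Thus $Q/\alpha$ is a scheme with ratio $\alpha$.
\end{proof}

\section{Conclusions}
\subsection{Summary of Results}
For weight-independent relaxations of any fixed weighted CSP, the qubit cost of a constant ratio jumps from $O(\log m)$ to $\Omega(m)$ at the threshold $\alpha_*$.
Below the threshold, one explicit family of encodings suffices, and its relaxed states can be computed efficiently.
For commuting terms the jump occurs already at the trivial ratio.
The two thresholds differ for MaxSAT and directed cut, and coincide for MaxCut.
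Where they differ, further compression can be paid for in norm and copies, with no further loss in the approximation ratio.

\subsection{Future Directions}
\subsubsection{Finite Compression Ratios}
We have determined the limit of $\alpha(r)$.
Its value at a given $r$ and its rate of convergence remain to be found for general CSPs, as does the qubit cost of the ratio $\alpha_*$ itself.

\subsubsection{Restricted Families of Instances}
Theorem~\ref{thm:lower} allows the relaxation to depend on a bounded-degree hypergraph of allowed constraints.
However, its proof uses instances that put weight on only a constant number of those constraints.
It would be interesting to know whether the same threshold holds for unweighted regular instances that use every variable.

\subsubsection{The Number of Copies}
With $\log_2m+O(1)$ qubits, our rounding uses $O(m^2)$ copies, while Theorem~\ref{thm:costs} requires only $\Omega(m/\log m)$.
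Closing this gap would give the full measurement cost of exponential compression.

\end{document}
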